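\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}[theorem]{Assumption}

\def\bY{\mathbb{Y}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cW{\mathcal{W}}
\def\cK{\mathcal{K}}
\def\cE{\mathcal{E}}
\def\mT{\mathsf{T}}
\def\mG{\mathsf{G}}
\def\mf{\mathsf{f}}
\def\mg{\mathsf{g}}
\def\md{\mathsf{d}}
\def\by{\mathbf{y}}
\def\dd{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Removing the entropic bias by rounding the Sinkhorn plan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To train a network that outputs the atoms of a conditional distribution, B\'en\'ezet, Cheng and Jaimungal replace the Sinkhorn plan by a mixture of its row-wise and column-wise maxima, with weights $\gamma$ and $1-\gamma$. This mixture is not a transport plan, and we ask which distribution it learns. We compute the limit of the resulting mean gradient in every dimension, for every norm and at every fixed regularization. When the atoms follow the data distribution, rounding multiplies the entropic bias by exactly $2\gamma-1$. Thus $\gamma=\frac12$, and no other weight, removes the bias, without the second transport problem required by the Sinkhorn divergence. We also give conditions under which a vanishing gradient identifies the data distribution. In dimension one, with $N$ atoms and batches of size $k\ge N$, every rest point has Wasserstein error $O(1/N)$, which is optimal. Stochastic gradient descent reaches this error exponentially fast from a fixed neighborhood of the target. With large batches and a small jitter, it does so from every initial position.
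\end{abstract}

\section{Introduction}
Fitting $N$ atoms to a batch of $k$ samples in the $1$-Wasserstein distance is usually done with the Sinkhorn algorithm, whose entropic penalty makes the fitted distribution too concentrated. B\'en\'ezet, Cheng and Jaimungal \cite[Section 5.2]{BCJ} observe such concentration when training a network on nearest-neighbor batches, and counter it with a heuristic. They form one matrix from the largest entry in each row of the Sinkhorn plan, and another from the largest entry in each column. The gradient is then computed from a mixture of the two, with weights $\gamma$ and $1-\gamma$. They report improved accuracy with $\gamma=\frac12$, and leave open both the mechanism and the best choice of $\gamma$.

Neither matrix has the right marginals in general, so it is not clear that the procedure still aims at the data distribution. We therefore ask: \emph{which distribution does the rounded plan learn?}

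An informal example suggests the answer. Let the samples be uniform on $[0,1]$, let the atoms be evenly spaced, and let the regularization be very large. The atoms are already correct, so their mean gradient should vanish. The Sinkhorn plan, however, is nearly the product plan. It gives an atom at $y$ the gradient $2y-1$ per unit mass, and drives all atoms to the median.

Both Sinkhorn potentials have slope close to $2y-1$. Consequently, the maximum in a row or a column selects a nearest neighbor for a tilted distance, in which lengths to the left are multiplied by $2y$ and lengths to the right by $2(1-y)$. A sample near $y$ then selects the atom on its right with probability $y$, and pulls that atom to the left. The mean gradient from the rows is again $2y-1$. An atom at $y$ also selects the sample on its right with probability $y$, but it is then pulled to the right. The mean gradient from the columns is $1-2y$. With equal weights, the two cancel.

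\subsection{Main contributions}
Let $P$ be the data distribution, let $Q$ be the limiting distribution of the atoms, and let $(f,g)$ be the Sinkhorn potentials of $(P,Q)$. The regularization $\epsilon>0$ is arbitrary and stays fixed.

Theorem \ref{thm:limit} shows that the mean gradient of the rounded plan converges to the vector measure
\[
\gamma\,\nabla g\;P-(1-\gamma)\,\nabla f\;Q,
\]
whereas that of the dense plan converges to $\nabla g\;Q$. This holds in every dimension and for every norm. It needs no relation between $k$ and $N$, and no assumption on the local arrangement of the atoms. At $Q=P$, the first limit is $2\gamma-1$ times the second (Corollary \ref{cor:half}). Hence $\gamma=\frac12$ is the unique unbiased weight.

Theorem \ref{thm:ident} concerns the converse for $\gamma=\frac12$ and the $\ell_1$ cost used in \cite{BCJ}. In dimension one, an exact identity shows that the limit vanishes only at $Q=P$. In higher dimensions, we obtain the same conclusion by unique continuation, under an analyticity or nondegeneracy condition.

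In dimension one, we also analyze the procedure for finite $k\ge N$. Theorem \ref{thm:rest} bounds the Wasserstein error of \emph{every} configuration by its largest mean speed plus $1/N$, up to a constant. Theorem \ref{thm:sgd} gives exponential convergence of stochastic gradient descent to error $O(1/N)$. For the choice $N=k$ made in \cite{BCJ}, the trained atoms have error of order $k^{-1}$, although each batch has error of order $k^{-1/2}$.

\subsection{Related works}
\subsubsection{Entropic bias and its correction}
We refer to \cite{Cuturi,PC} for the Sinkhorn algorithm, and to \cite{RW,Feydy} for the shrinkage caused by the entropic penalty. The standard correction is the Sinkhorn divergence \cite{GPC,Feydy}, whose gradient requires a second transport problem between the atoms and themselves. This correction underlies several recent generative models \cite{He,Han}. In \cite{He}, its velocity field is shown to identify the target among smooth positive densities. A one-shot approximation of this field is studied in \cite{Gretton}, and finite-particle rates for related kernel fields are given in \cite{Bala}. These fields all contain an explicit self-interaction term, which the rounded plan does not. Finite batches cause a separate bias, discussed in \cite{Bellemare,Fatras}. Our one-dimensional bounds account for both biases.

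\subsubsection{Hard assignments}
Row-wise and column-wise maxima of a Sinkhorn plan are used to extract matches in computer vision \cite{Sarlin}. If the potentials are set to zero, the rounded gradient becomes that of the Chamfer loss \cite{Fan}. To our knowledge, the training rule of \cite{BCJ} has not been analyzed, and the cancellation described above has not been observed.

Several of our tools are standard. The stability of the potentials is due to \cite{DDD}, and we include a short proof. Our treatment of the rows uses the envelope argument familiar from semi-discrete transport \cite[Section 5]{PC}. Exponential Lyapunov functions for stochastic recursions go back at least to \cite{Hajek}.

\subsection{Organization of the paper}
Section \ref{sec:theory} states and discusses the results. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:weak} describes what remains unproved.

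\section*{Notations and terminologies}
\begin{itemize}
\item[$\circ$] The cube $\bY=[0,1]^d$ carries a norm $\|\cdot\|$, and $\cW$ is the associated $1$-Wasserstein distance. When $d=1$, the norm is the absolute value and $F_\mu$ is the distribution function of $\mu$.
\item[$\circ$] We fix a Borel selection $\tau$ of the subdifferential of the norm. It is bounded. At almost every $z$, it is continuous, equals the gradient of the norm, and satisfies $\tau(-z)=-\tau(z)$ and $z\cdot\tau(z)=\|z\|$.
\item[$\circ$] Unless stated otherwise, the constants $c,C>0$, and those in $O(\cdot)$, depend only on $d$, the norm, $\epsilon$ and the data density. They may change from line to line.
\end{itemize}

\section{Theoretical results}\label{sec:theory}
\subsection{Setup}
Fix $\epsilon>0$. For a probability measure $\mu$ on $\bY$ and a continuous function $\phi$, let
\[
S_\mu\phi(z):=-\epsilon\ln\int e^{(\phi(x)-\|x-z\|)/\epsilon}\,\mu(\mathrm dx),\qquad z\in\bR^d.
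\]
The \emph{potentials} of $(\mu,\nu)$ are the functions $f,g$ satisfying $f=S_\nu g$ and $g=S_\mu f$. They exist and are unique up to the change $(f+a,g-a)$, $a\in\bR$; see \cite{Feydy}. We normalize by $g(0)=0$. The entropic plan is the following coupling of $\mu$ and $\nu$:
\[
\pi(\mathrm dx,\mathrm dy)=e^{(f(x)+g(y)-\|x-y\|)/\epsilon}\,\mu(\mathrm dx)\nu(\mathrm dy).
\]

We work at a single query point, and treat the responses of its neighbors as exact samples from the conditional distribution $P$ at that point.

\begin{hyp}\label{hyp:data}
The samples $Y_1,\dots,Y_k$ are i.i.d.\ with law $P$, which has a strictly positive Lipschitz density $p$ on $\bY$.
\end{hyp}

This assumption is in force throughout. Given atoms $\by=(y_1,\dots,y_N)\in\bY^N$, set $\mu_k:=\frac1k\sum_i\delta_{Y_i}$ and $\nu_\by:=\frac1N\sum_j\delta_{y_j}$. Let $(\mf,\mg)$ be the random potentials of $(\mu_k,\nu_\by)$. The Sinkhorn plan is the matrix
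\[
\mT_{ij}=\frac1{kN}\,e^{(\mf(Y_i)+\mg(y_j)-\|Y_i-y_j\|)/\epsilon}.
\]

\begin{definition}\label{def:round}
Let $J(i)$ be the position of a largest entry in row $i$ of $\mT$, and $I(j)$ the position of a largest entry in column $j$. Equivalently,
\[
J(i)\in\arg\min_j\big(\|Y_i-y_j\|-\mg(y_j)\big),\qquad I(j)\in\arg\min_i\big(\|Y_i-y_j\|-\mf(Y_i)\big).
\]
For $\gamma\in[0,1]$, the \emph{rounded plan}, its gradient and its mean gradient are
\[
\overline\mT_{ij}:=\frac\gamma k\,\mathbf 1_{J(i)=j}+\frac{1-\gamma}N\,\mathbf 1_{I(j)=i},\qquad
\mG_j:=\sum_{i=1}^k\overline\mT_{ij}\,\tau(y_j-Y_i),\qquad G_j(\by):=\bE\,\mG_j.
\]
\end{definition}

For $N=k$ and the $\ell_1$ norm, these are the sparsity-enforced plan and the gradient of \cite{BCJ}. Until Section \ref{subsec:finite}, ties may be broken by any measurable rule.

\subsection{Results on the limiting gradient}
Our first result is proved in Section \ref{subsec:pflimit}, together with its corollary.

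\begin{theorem}\label{thm:limit}
Let $Q$ be an absolutely continuous probability measure with support $\bY$, and let $(f,g)$ be the potentials of $(P,Q)$. Along any sequence with $k\to\infty$ and $\nu_\by\to Q$ weakly, and for every continuous $\phi:\bY\to\bR^d$,
\begin{equation}\label{eq:limit}
\sum_{j=1}^N\phi(y_j)\cdot G_j(\by)\longrightarrow\gamma\int\phi\cdot\nabla g\dd P-(1-\gamma)\int\phi\cdot\nabla f\dd Q.
\end{equation}
If the dense plan $\mT$ is used in place of $\overline\mT$, the limit is $\int\phi\cdot\nabla g\dd Q$.
\end{theorem}

\begin{corollary}\label{cor:half}
For $Q=P$, the limit in \eqref{eq:limit} is $2\gamma-1$ times the limit for the dense plan. For $\phi(y)=y-y_*$, with any $y_*\in\bR^d$, it equals
\[
\Big(\gamma-\frac12\Big)\int\|x-y\|\,\pi(\mathrm dx,\mathrm dy),
\]
where $\pi$ is the entropic plan of $(P,P)$. In particular, the limit vanishes for all $\phi$ if and only if $\gamma=\frac12$.
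\end{corollary}

Taking $y_*$ to be the mean of $P$, we see that the mean descent step shrinks the variance of correctly distributed atoms if $\gamma>\frac12$, and inflates it if $\gamma<\frac12$. In either case, no sequence of zeros of $G$ with $k\to\infty$ can converge to $P$.

For $\gamma=\frac12$ and $Q$ with density $q$, the limit vanishes exactly when
\begin{equation}\label{eq:zero}
p\,\nabla g=q\,\nabla f\quad\text{a.e.\ on }\bY.
\end{equation}
The next theorem, proved in Section \ref{subsec:pfident}, addresses whether this forces $Q=P$.

\begin{theorem}\label{thm:ident}
Let the norm be $\|\cdot\|_1$, and let $Q$ have density $q$.
\begin{itemize}
\item[(a)] Let $d=1$ and $\Delta:=F_P-F_Q$. Then
\begin{equation}\label{eq:descent}
\int_0^1\sign(\Delta)\,(pg'-qf')\dd z=\frac1{2\epsilon}\int_0^1\big(2-f'^2-g'^2\big)|\Delta|\dd z.
\end{equation}
The right-hand side is positive unless $Q=P$. Hence \eqref{eq:zero} implies $Q=P$.
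\item[(b)] Let $d\ge2$, and let $q$ be continuous and positive on $\bY$. Then \eqref{eq:zero} implies $Q=P$ under either of the following conditions:
\begin{itemize}
\item[(i)] $q/p$ is real-analytic in the interior of $\bY$;
\item[(ii)] the Hessian of $g$ is invertible at every critical point of $g$ in $\bY$.
\end{itemize}
Condition (ii) holds for every $Q$ if $\epsilon>\frac d2\max p/\min p$. If it holds for $Q=P$, then it holds for all $Q$ in a $\cW$-neighborhood of $P$.
\end{itemize}
\end{theorem}

Since $\cW(P,Q)=\int|\Delta|$ in dimension one, identity \eqref{eq:descent} can be read as a descent property for the unregularized Wasserstein distance.

\subsection{Results on finitely many atoms}\label{subsec:finite}
We now work in the following setting.

\begin{hyp}\label{hyp:1d}
We have $d=1$, $\gamma=\frac12$ and $k\ge N$. The atoms are labeled so that $y_1\le\dots\le y_N$. Ties in Definition \ref{def:round} are broken in favor of the smaller cost $|Y_i-y_j|$. Coincident atoms are treated as if they were infinitesimally separated in the order of their labels.
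\end{hyp}

Each atom has mass $1/N$, so $-NG_j$ is its mean velocity under gradient descent. The following global bound is proved in Section \ref{subsec:pfrest}.

\begin{theorem}\label{thm:rest}
Under Assumption \ref{hyp:1d}, every configuration $\by$ satisfies
\[
\cW(P,\nu_\by)\le C\Big(\max_j|NG_j(\by)|+\frac1N\Big).
\]
\end{theorem}

We next consider stochastic gradient descent with step size $h$. At each step, we draw a fresh batch and move every atom from $y_j$ to $y_j-hN\mG_j$. Atoms that leave $[0,1]$ are reflected back, and the atoms are then sorted. In the \emph{jittered} version, the move also includes a term $h\xi_j$, where the $\xi_j$ are fresh independent variables, uniform on $[-1,1]$. Let $\by^n$ be the configuration after $n$ steps, and let $\cK(\by):=\sup|F_P-F_{\nu_\by}|$. The next result is proved in Section \ref{subsec:pfsgd}.

\begin{theorem}\label{thm:sgd}
Under Assumption \ref{hyp:1d}, there are $\eta,c,C>0$, depending only on $p$ and $\epsilon$, with the following property. If $0<h\le cN^{-2}$, then
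\[
\bE\,\cW(P,\nu_{\by^n})\le C\Big(e^{-chn}+\frac1N\Big)
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\cK(\by^0)\le\eta$ and $hn\le e^{\eta N}$, with or without jitter;
\item[(ii)] the descent is jittered and $kh\ge C$, with arbitrary $\by^0$ and $n$.
\end{itemize}
\end{theorem}

\subsection{Comments on the results}
\textbf{Sharpness.} On $[0,1]$, every measure with $N$ atoms is at $\cW$-distance at least $(\min p)/(4N)$ from $P$. The term $1/N$ in Theorems \ref{thm:rest} and \ref{thm:sgd} is therefore optimal. Neither a fixed regularization nor a batch size as small as $N$ worsens this order. This agrees with the observation in \cite[Section 3.2]{BCJ} that the network is more accurate than the nearest-neighbor estimator on which it is trained.

\textbf{Role of the cost.} For a norm cost, the limiting potentials strictly contract distances. The maxima therefore connect nearby points, even when the plan spreads its mass over the whole cube. This property is central to Theorem \ref{thm:limit}, and it is not available for the squared cost.

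\textbf{Finitely many Sinkhorn iterations.} Suppose that the algorithm is stopped after a fixed number $\ell$ of iterations. The proof of Theorem \ref{thm:limit} still applies, with $(f,g)$ replaced by $(f^\ell,g^\ell)$, where $g^0=0$, $f^\ell=S_Qg^{\ell-1}$ and $g^\ell=S_Pf^\ell$. At $Q=P$ and $\gamma=\frac12$, the remaining bias is $\frac12\nabla(g^\ell-f^\ell)\,P$. Exact cancellation thus relies on the convergence of the Sinkhorn iterations.

\section{Proofs}\label{sec:proofs}
\subsection{Auxiliary notations and lemmas}
\begin{lem}\label{lem:pot}
(i) The function $S_\mu\phi$ is $1$-Lipschitz. If $\supp\mu=\bY$, then $|S_\mu\phi(z)-S_\mu\phi(z')|<\|z-z'\|$ for all distinct $z,z'\in\bY$.

(ii) The potentials of $(\mu,\nu)$ and those of $(\tilde\mu,\tilde\nu)$ differ by at most $C(\cW(\mu,\tilde\mu)+\cW(\nu,\tilde\nu))$, uniformly on $\bY$.
\end{lem}
\begin{proof}
Part (i) follows from $\big|\|x-z\|-\|x-z'\|\big|\le\|z-z'\|$, which is strict for $x$ near the midpoint of $z$ and $z'$.

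For (ii), let $\alpha:=\exp(-2\operatorname{diam}(\bY)/\epsilon)$. The derivative of $\phi\mapsto S_\mu\phi$ is the negative of a Markov kernel, each of whose rows dominates $\alpha$ times any other row. Hence $S_\mu$ contracts the oscillation seminorm by the factor $1-\alpha$. For $1$-Lipschitz $\phi$, Kantorovich--Rubinstein duality gives $\|S_\mu\phi-S_{\tilde\mu}\phi\|_\infty\le C\cW(\mu,\tilde\mu)$. Applying these two facts to $g=S_\mu S_\nu g$ bounds the oscillation of $g-\tilde g$ as required. The normalization gives the uniform bound for $g-\tilde g$, and the bound for $f-\tilde f$ follows.
\end{proof}

In particular,
\begin{equation}\label{eq:one}
\text{moving one sample from $z$ to $z'$ changes $\mf$ and $\mg$ by at most $C\|z-z'\|/k$ on $\bY$.}
\end{equation}

The next lemma computes the contribution of a column by integrating by parts in the samples. Fix $j$, and define
\[
\psi(z):=\|z-y_j\|-\mf(z)+\mf(y_j),\qquad H_i:=\Big(\min_{l\ne i}\psi(Y_l)-\psi(Y_i)\Big)_+.
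\]
Note that $0\le\psi(z)\le2\|z-y_j\|$. We write $H(z)$ for the value of $H_1$ when $Y_1$ is set equal to $z$, including inside the potentials.

\begin{lem}\label{lem:col}
Let $k\ge2$, and let $\mathbf n$ be the outer normal of $\bY$. Then
\[
\bE\,\tau(y_j-Y_{I(j)})=-\bE\,\nabla\mf(Y_{I(j)})+k\,\bE\int_{\partial\bY}H\,p\,\mathbf n+O(k^{-1/d}).
\]
\end{lem}
\begin{proof}
Fix $Y_2,\dots,Y_k$, and let $\chi(z)$ be the value of $\min_{l\ge2}\psi(Y_l)-\psi(Y_1)$ at $Y_1=z$. By \eqref{eq:one}, $\chi$ is Lipschitz and
\[
\nabla\chi(z)=\tau(y_j-z)+\nabla\mf(z)+O(1/k)\quad\text{for a.e.\ }z.
\]
Here $\nabla\mf$ is the spatial gradient with the samples held fixed. We have $I(j)=1$ on $\{\chi>0\}$ and $I(j)\ne1$ on $\{\chi<0\}$, while $\nabla\chi=0$ a.e.\ on $\{\chi=0\}$. Therefore $\nabla H=\mathbf 1_{I(j)=1}\nabla\chi$ a.e., whatever the rule for ties.

Integrate this identity against $p$, apply the divergence theorem, and take expectations. Doing the same for every sample and summing, we obtain
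\[
\bE\big[\tau(y_j-Y_{I(j)})+\nabla\mf(Y_{I(j)})\big]=k\,\bE\int_{\partial\bY}H\,p\,\mathbf n-\bE\sum_iH_i\frac{\nabla p(Y_i)}{p(Y_i)}+O(1/k).
\]
The error stays $O(1/k)$ because the events $\{I(j)=i\}$ are disjoint. Finally, $\sum_iH_i$ is the difference between the two smallest values among the $\psi(Y_i)$. It is at most twice the distance from $y_j$ to its second nearest sample, which has expectation $O(k^{-1/d})$.
\end{proof}

In dimension one, the potentials satisfy exact differential identities.

\begin{lem}\label{lem:1d}
Let $d=1$, let $(f,g)$ be the potentials of $(\mu,\nu)$, and set $\kappa:=2e^{(f+g)/\epsilon}$. Then $2\le\kappa\le2e^{2/\epsilon}$ on $[0,1]$. Away from the atoms of $\mu$,
\begin{equation}\label{eq:A}
\frac{1+g'(z)}2=\int_{x<z}e^{(f(x)+g(z)-|x-z|)/\epsilon}\,\mu(\mathrm dx),
\end{equation}
and $(1-g'(z))/2$ is the same integral over $x>z$. Moreover,
\begin{equation}\label{eq:ode}
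g'-f'=\kappa\,(F_\mu-F_\nu),\qquad g''=\kappa\mu-\frac{1-g'^2}\epsilon,\qquad f''=\kappa\nu-\frac{1-f'^2}\epsilon.
\end{equation}
The first identity holds for right derivatives, and the other two hold as identities between measures.
\end{lem}
\begin{proof}
Differentiating $g=S_\mu f$ gives \eqref{eq:A} and its counterpart over $x>z$. Write $A:=(1+g')/2$ and $B:=(1+f')/2$. Differentiating \eqref{eq:A} gives $A'=\frac\kappa2\mu-A(1-g')/\epsilon$, which is the formula for $g''$. The formula for $f''$ is symmetric.

For $x<z<y$, we have $|x-z|+|z-y|=|x-y|$. Hence, away from the atoms,
\[
A(1-B)=\frac\kappa2\,\pi(x<z<y),\qquad B(1-A)=\frac\kappa2\,\pi(y<z<x).
\]
The two probabilities differ by $F_\mu(z)-F_\nu(z)$. This proves the first identity in \eqref{eq:ode}, which extends to the atoms by right-continuity. The bounds on $\kappa$ follow from
\[
\frac2{\kappa(z)}=\int e^{-(|x-z|+|z-y|-|x-y|)/\epsilon}\,\pi(\mathrm dx,\mathrm dy).\qedhere
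\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:limit} and Corollary \ref{cor:half}}\label{subsec:pflimit}
\begin{proof}[Proof of Theorem \ref{thm:limit}]
We realize all batches as initial segments of one i.i.d.\ sequence. Let $\zeta$ be the sum of $\cW(\mu_k,P)$, $\cW(\nu_\by,Q)$, $1/k$, and the covering radii in $\bY$ of $\{y_1,\dots,y_N\}$ and of $\{Y_2,\dots,Y_k\}$. Then $\zeta\to0$ almost surely. Hoeffding's inequality on a finite partition of $\bY$ also gives $k\,\bP(\zeta>\delta)\to0$ for every $\delta>0$. By Lemma \ref{lem:pot}(ii), $(\mf,\mg)$ is within $C\zeta$ of $(f,g)$, and this remains true wherever $Y_1$ is moved.

By Lemma \ref{lem:pot}(i) and compactness, there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $u\in\{f,g\}$ and $z,z'\in\bY$,
\begin{equation}\label{eq:local}
\|z-z'\|-u(z')+u(z)\le\delta\quad\Longrightarrow\quad\|z-z'\|\le\omega(\delta).
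\end{equation}

\emph{The rows.} Fix $Y_2,\dots,Y_k$. Write $\mg^z$ for the potential with $Y_1=z$, and set
\[
\Psi(z):=\min_j\big(\|z-y_j\|-\mg^z(y_j)\big).
\]
Two Lipschitz functions have equal gradients a.e.\ on the set where they coincide. Thus \eqref{eq:one} gives
\[
\nabla\Psi(z)=-\tau(y_{J(1)}-z)+O(1/k)\quad\text{for a.e.\ }z.
\]
Since $g$ is $1$-Lipschitz and the atoms are $\zeta$-dense, $\|\Psi+g\|_\infty\le C\zeta$. It follows from \eqref{eq:local} that $\|y_{J(1)}-z\|\le\omega(C\zeta)$. As $\nabla\Psi$ is bounded, it also follows that $\nabla\Psi\to-\nabla g$ weakly-$*$ in $L^\infty$, almost surely. By bounded convergence,
\[
\bE\big[\phi(y_{J(1)})\cdot\tau(y_{J(1)}-Y_1)\big]=-\bE\int\phi\cdot\nabla\Psi\dd P+o(1)\longrightarrow\int\phi\cdot\nabla g\dd P.
\]
The error bounds do not depend on the rule for ties, so by symmetry they hold uniformly over the rows. Averaging over the rows gives the first term in \eqref{eq:limit}.

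\emph{The columns.} For almost every $z$,
\[
\nabla\mf(z)=\int\tau(z-y)\,e^{(\mf(z)+\mg(y)-\|z-y\|)/\epsilon}\,\nu_\by(\mathrm dy).
\]
Use this formula as the definition of $\nabla\mf(z)$ for all $z$. The function $\tau$ is bounded and a.e.\ continuous, and $Q$ is absolutely continuous. Hence, on the event $\zeta\to0$, the integral converges to $\nabla f(z_*)$ along any sequence $z\to z_*$. Likewise, $\nabla f$ is continuous. Thus $\nabla\mf\to\nabla f$ uniformly on $\bY$, almost surely.

If $z=Y_{I(j)}$, or if $H(z)>0$, comparison with the nearest of $Y_2,\dots,Y_k$ gives $\|z-y_j\|-f(z)+f(y_j)\le C\zeta$. By \eqref{eq:local}, $\|z-y_j\|\le\omega(C\zeta)$. For atoms at distance at least $r>0$ from $\partial\bY$, the boundary term in Lemma \ref{lem:col} is therefore at most $Ck\,\bP(\omega(C\zeta)\ge r)$, which tends to zero. Uniformly over these atoms,
\[
\bE\,\tau(y_j-Y_{I(j)})=-\nabla f(y_j)+o(1).
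\]
We sum against $\phi(y_j)/N$ and then let $r\to0$, using $Q(\partial\bY)=0$. This gives the second term in \eqref{eq:limit}.

\emph{The dense plan.} Almost surely, $N\sum_i\mT_{ij}\tau(y_j-Y_i)=\nabla\mg(y_j)$. The argument used for $\nabla\mf$ shows that $\nabla\mg\to\nabla g$ uniformly, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
If $Q=P$, uniqueness of the potentials shows that $f-g$ is constant and that $\pi$ is symmetric. This gives the first claim. By symmetry,
\[
\int(y-y_*)\cdot\nabla g(y)\,P(\mathrm dy)=\int(y-y_*)\cdot\tau(y-x)\dd\pi=\frac12\int(y-x)\cdot\tau(y-x)\dd\pi=\frac12\int\|x-y\|\dd\pi.
\]
The last integral is positive because $\pi$ has a density.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ident}}\label{subsec:pfident}
\begin{proof}[Proof of part (a)]
By \eqref{eq:ode}, the function $(f'+g')\Delta$ is absolutely continuous, and
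\begin{align*}
\big((f'+g')\Delta\big)'&=(f'+g')(p-q)+(g'-f')(p+q)-\epsilon^{-1}(2-f'^2-g'^2)\Delta\\
&=2(pg'-qf')-\epsilon^{-1}(2-f'^2-g'^2)\Delta.
\end{align*}
The left-hand side integrates to zero over each component of $\{\Delta\ne0\}$, which proves \eqref{eq:descent}. Positivity follows because $|f'|\le1$ and, by \eqref{eq:A}, $|g'|<1$ on $(0,1)$.
\end{proof}

\begin{proof}[Proof of part (b)]
In this proof, constants may also depend on $q$. Let $K$ be the integral operator on $\bY$ with kernel $\prod_ie^{-|x_i-y_i|/\epsilon}$. Direct differentiation shows that $K$ is bounded from $C(\bY)$ to $C^2(\bY)$. Set
\[
u:=pe^{f/\epsilon},\qquad v:=qe^{g/\epsilon},\qquad U:=Ku=e^{-g/\epsilon},\qquad V:=Kv=e^{-f/\epsilon}.
\]
Then $f,g\in C^2(\bY)$, and \eqref{eq:zero} holds everywhere on $\bY$. We study $r:=u-v$ and $R:=Kr=U-V$. Since $p=uV$ and $q=vU$, we have $p=q$ wherever $r=R=0$.

\emph{Step 1: a Volterra equation.} On the face $y_i=0$ we have $\partial_if=\partial_ig=-1$, and on the face $y_i=1$ both derivatives equal $1$. Hence \eqref{eq:zero} gives $p=q$ on $\partial\bY$, and then $\nabla f=\nabla g$ on $\partial\bY$. The boundary is connected because $d\ge2$, so $f-g$ is constant on it. We change the normalization of the potentials to make this constant zero. Then $R=0$ on $\partial\bY$.

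The analogue of $K$ in $d-1$ variables is injective, since its kernel has a positive Fourier transform. The vanishing of $R$ on the face $y_i=0$ therefore implies
\[
\int_0^1e^{-x_i/\epsilon}\,r(x)\dd x_i=0\quad\text{for all values of the other coordinates.}
\]
We may thus subtract $e^{(y_i-x_i)/\epsilon}$ from the $i$-th factor of the kernel, for each $i$ in turn. This yields
\begin{equation}\label{eq:volterra}
R(y)=(-2)^d\int_{0\le x\le y}\ \prod_{i=1}^d\sinh\Big(\frac{y_i-x_i}\epsilon\Big)\,r(x)\dd x,
\end{equation}
where the order is coordinate-wise. On the other hand, \eqref{eq:zero} gives $(p-q)\nabla g=q\nabla(f-g)$. We also have $f-g=\epsilon\ln(1+R/V)$ and $r=(p-q)/V+qR/(UV)$. Consequently,
\begin{equation}\label{eq:gronwall}
|r|\,|\nabla g|\le C\big(|R|+|\nabla R|\big).
\end{equation}

\emph{Step 2: unique continuation.} Suppose that $r\not\equiv0$, and let $z$ minimize $\sum_iz_i$ over $\supp r$. We claim that $z$ is a critical point of $g$ with singular Hessian. Suppose not. Then $|\nabla g(y)|\ge c\|y-z\|$ for $y$ near $z$.

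Let $B_\delta:=\{y\in\bY:y_i\le z_i+\delta\text{ for all }i\}$ and $M_\delta:=\max_{B_\delta}|r|>0$. Take $y\in B_\delta\cap\supp r$. By the choice of $z$, we have $\|y-z\|\le2d\delta$. For the same reason, the integrand in \eqref{eq:volterra} vanishes unless $\sum_i(y_i-x_i)\le\|y-z\|$. Hence
\[
|R(y)|+|\nabla R(y)|\le CM_\delta\|y-z\|^{2d-1}.
\]
By \eqref{eq:gronwall} and the continuity of $r$, we get $M_\delta\le C\delta^{2d-2}M_\delta$ for all small $\delta$. This is impossible, which proves the claim.

Under (ii), we conclude that $r\equiv0$, so $p=q$. In general, the claim shows that $0\notin\supp r$, because $\nabla g(0)\ne0$. By \eqref{eq:volterra}, both $r$ and $R$ vanish near $0$, so $p=q$ there. Under (i), this extends to all of $\bY$.

\emph{Step 3: sufficient conditions for (ii).} Fix $y$, and let $X$ have density $p(x)e^{(f(x)+g(y)-\|x-y\|)/\epsilon}$. Let $\rho_i$ be the density of $X_i$ at $y_i$. Differentiating $g=S_Pf$ twice gives
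\[
\nabla^2g(y)=2\operatorname{diag}(\rho_1,\dots,\rho_d)-\epsilon^{-1}\operatorname{Cov}\big(\tau(y-X)\big).
\]
Since $f$ is $1$-Lipschitz, replacing $x_i$ by $y_i$ does not decrease $f(x)-\|x-y\|$. Hence the density of $X_i$ is everywhere at most $\rho_i\max p/\min p$, and so $\rho_i\ge\min p/\max p$. The covariance matrix has operator norm at most $d$. Thus $\nabla^2g$ is positive definite if $\epsilon>\frac d2\max p/\min p$.

Finally, Lemma \ref{lem:pot}(ii) and the boundedness of $K$ show that $Q\mapsto g$ is continuous from $\cW$ to $C^2(\bY)$. Condition (ii) is open in $C^2(\bY)$, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rest}}\label{subsec:pfrest}
From now on, Assumption \ref{hyp:1d} holds. Since $\cW\le1$, we may take $N$ larger than any given constant in proving Theorems \ref{thm:rest} and \ref{thm:sgd}. The assumptions are invariant under $z\mapsto1-z$, so each estimate below has a mirror image.

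Write $F:=F_P$, and define
\[
s_j:=F(y_j),\qquad a_j:=Ns_j-j,\qquad w_j:=e^{a_j},\qquad m_j:=N(s_{j+1}-s_j),
\]
with $s_0:=0$ and $s_{N+1}:=1$. Thus $a_j$ measures the displacement of atom $j$ from its correct quantile, and $m_j$ is the rescaled mass of the gap to its right. For $1\le j<N$, we have $w_{j+1}=w_je^{m_j-1}$. We also set
\[
t(z):=\bE\,\frac{1+\mg'(z)}2,\qquad t_j:=t(y_j),\qquad\sigma_j:=\bE\sign(y_j-Y_{I(j)}),\qquad\Lambda_j:=\sum_{l=j+1}^Ne^{-k(s_l-s_j)}.
\]
By Lemma \ref{lem:1d}, the function $t$ is $C$-Lipschitz, and
\begin{equation}\label{eq:t}
cF\le t\le CF,\qquad c(1-F)\le1-t\le C(1-F).
\end{equation}

The potentials are $1$-Lipschitz. By our rule for ties, each sample therefore selects an adjacent atom, and each atom selects an adjacent sample. In particular, $\bE|Y_{I(j)}-y_j|\le C/k$.

For $1\le j<N$, let $\theta_j$ be the probability that $J(1)=j+1$, given $Y_1\in(y_j,y_{j+1})$. If this gap is empty, set $\theta_j:=t_j$. With $\theta_0:=1$ and $\theta_N:=0$, we have
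\begin{equation}\label{eq:G}
2NG_j=\theta_{j-1}m_{j-1}-(1-\theta_j)m_j+\sigma_j.
\end{equation}
We first estimate the terms in this formula.

\begin{lem}\label{lem:coef}
For $1\le j<N$,
\begin{equation}\label{eq:theta}
|\theta_j-t_j|+|\theta_j-t_{j+1}|\le C\frac{1+m_j}N,\qquad\theta_j\ge cs_{j+1}-\frac CN,\qquad1-\theta_j\ge c(1-s_j)-\frac CN.
\end{equation}
For $1\le j\le N$, there is $\bar\kappa_j\in[2,C]$ such that
\begin{gather}
-Ce^{-Ns_j}-\frac CN\le\sigma_j+\bE\,\mf'(Y_{I(j)})\le Ce^{-N(1-s_j)}+\frac CN,\label{eq:sigma1}\\
\sigma_j\ge1-2t_j+\frac{\bar\kappa_ja_j}N-C\frac{1+\Lambda_j}N-Ce^{-Ns_j}.\label{eq:sigma2}
\end{gather}
\end{lem}
\begin{proof}
For an empty gap, \eqref{eq:theta} follows from \eqref{eq:t}. Otherwise, let $\lambda:=y_{j+1}-y_j$. A sample $Y_1$ in the gap selects $j+1$ if
\[
y_{j+1}-Y_1<\int_{y_j}^{y_{j+1}}\frac{1+\mg'(z)}2\dd z,
\]
and it selects $j$ under the reverse strict inequality. By \eqref{eq:one} and \eqref{eq:A}, replacing $Y_1$ by an independent copy changes $\mg'$ by $O(1/k)$. The right-hand side is therefore $\lambda(\Theta+O(1/k))$, where $\Theta\in[0,1]$ is independent of $Y_1$ and $\bE\Theta$ is the average of $t$ over the gap.

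The conditional density of $Y_1$ in the gap is $(1+O(\lambda))/\lambda$, and it is at least $c/\lambda$. Hence $\theta_j=\bE\Theta+O(\lambda+1/k)$ and $\theta_j\ge c\,\bE\Theta-C/k$. We have $\lambda\le Cm_j/N$ and, by \eqref{eq:t}, $\bE\Theta\ge cs_{j+1}$. This proves the first two bounds in \eqref{eq:theta}. The third is the mirror image of the second.

The boundary term in Lemma \ref{lem:col} is $kp(1)\bE H(1)-kp(0)\bE H(0)$. Since $\psi$ is nonincreasing on $[0,y_j]$, we have $H(0)=0$ unless $Y_2,\dots,Y_k$ all exceed $y_j$. On that event, $H(0)\le2(\min_{i\ge2}Y_i-y_j)$, which has conditional expectation at most $C/k$. Thus
\[
0\le k\,\bE H(0)\le C(1-s_j)^{k-1}\le Ce^{-Ns_j}.
\]
Together with its mirror image, this proves \eqref{eq:sigma1}.

Finally, let $\kappa:=2e^{(\mf+\mg)/\epsilon}$ and
\[
b:=\mg'(y_j)-\kappa(y_j)\big(F_{\mu_k}(y_j)-j/N\big).
\]
By \eqref{eq:ode}, almost surely $\mf'(y_j-)\le b$ and $\mf'(y_j+)=b+\kappa(y_j)\#\{l>j:y_l=y_j\}/N$. The formula for $\mf''$ then gives
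\[
\mf'(Y_{I(j)})\le b+\frac CN\#\{l>j:y_l<Y_{I(j)}\}+\frac{|Y_{I(j)}-y_j|}\epsilon.
\]
For $l>j$, the event $y_l<Y_{I(j)}$ requires that no sample lies between $y_j$ and $y_l$. The count above therefore has expectation at most $\Lambda_j$.

By \eqref{eq:one} and the Efron--Stein inequality, $\kappa(y_j)$ has variance $O(1/k)$. So does $F_{\mu_k}(y_j)$, and hence their covariance is $O(1/k)$. With $\bar\kappa_j:=\bE\kappa(y_j)$, we obtain
\[
\bE\,b=2t_j-1-\bar\kappa_ja_j/N+O(1/k).
\]
Now \eqref{eq:sigma2} follows from \eqref{eq:sigma1}.
\end{proof}

The term $\Lambda_j$ reflects the fact that a batch cannot distinguish atoms much closer than $1/k$. The next lemma shows that the rows compensate for this, unless a sizable fraction of the atoms is that close together. Let $\varrho(\by)$ be the largest $\nu_\by$-mass of a closed interval of $P$-mass $1/k$, and let $\Phi:=\frac1N\sum_jw_j$.

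\begin{lem}\label{lem:key}
There is $\eta>0$ such that, for large $N$ and every $\by$ with $\varrho(\by)\le5\eta$,
\[
2N\sum_{j=1}^Nw_jG_j\ge\Phi\ln\Phi+\frac cN\sum_{j=1}^Nw_jm_{j-1}^2-C.
\]
\end{lem}
\begin{proof}
In view of \eqref{eq:G} and \eqref{eq:sigma2}, we first consider
\[
\Sigma:=\sum_{j=1}^Nw_j\big(\theta_{j-1}m_{j-1}-(1-\theta_j)m_j+1-2t_j\big).
\]
Write $1-2t_j=(1-3t_j)+t_j$. Assign the first part to the gap on the left of $y_j$, and the second to the gap on its right. This gives
\begin{align*}
\Sigma={}&w_1(m_0+1-3t_1)+w_N(t_N-m_N)\\
&+\sum_{j=1}^{N-1}\Big[w_{j+1}(\theta_jm_j+1-3t_{j+1})-w_j\big((1-\theta_j)m_j-t_j\big)\Big].
\end{align*}
Since $t_1\le Cm_0/N$ and $m_0\le N$, the first term is at least $w_1m_0^2/(2N)$. Since $a_N=-m_N$, the second is at least $-1$.

In the $j$-th bracket, replace $t_j$ and $t_{j+1}$ by $\theta_j$. By \eqref{eq:theta} and $w_j\le ew_{j+1}$, the error is at most $Cw_{j+1}(1+m_j)/N$. With $x:=m_j-1\ge-1$, the bracket becomes
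\[
D_j:=w_j\Big[\theta_j(xe^x-e^x+1)+(1-\theta_j)(e^x-1-x)\Big]\ge\frac{w_jx^2}{2e}.
\]
Moreover, \eqref{eq:theta} gives $\theta_j\ge(cm_j-C)/N$. When $m_j$ exceeds a suitable constant, we therefore also have
\[
D_j\ge\theta_jw_{j+1}(m_j-2)\ge cw_{j+1}m_j^2/N.
\]
We average the two bounds on $D_j$ and absorb the error, which is only linear in $m_j$. The result is
\begin{equation}\label{eq:Sigma}
\Sigma\ge c\sum_{j=1}^{N-1}w_j(m_j-1)^2+\frac1N\sum_{j=1}^Nw_j(cm_{j-1}^2-C)-1.
\end{equation}

Next we control $\Lambda_j$. We have $\Lambda_N=0$ and $\Lambda_j\le N\varrho\sum_{n\ge0}e^{-n}\le2N\varrho$. Since $k\ge N$, we also have $\Lambda_j\le e^{-m_j}(1+\Lambda_{j+1})$. It follows that, for $j<N$,
\[
w_j\Lambda_j\le\begin{cases}w_j+e^{-1/2}w_{j+1}\Lambda_{j+1},&m_j\ge3/4,\\32N\varrho\,w_j(m_j-1)^2,&m_j<3/4.\end{cases}
\]
Summing and using $(1-e^{-1/2})^{-1}<3$, we find
\[
\frac1N\sum_jw_j\Lambda_j\le\frac3N\sum_jw_j+96\varrho\sum_{j<N}w_j(m_j-1)^2.
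\]
For small $\eta$, the contribution of the last term is absorbed by the first sum in \eqref{eq:Sigma}. The boundary term in \eqref{eq:sigma2} contributes at most $C\sum_jw_je^{-Ns_j}=C\sum_je^{-j}\le C$. Altogether,
\[
2N\sum_jw_jG_j\ge\frac1N\sum_jw_j\big(\bar\kappa_ja_j+cm_{j-1}^2-C\big)-C.
\]
Since $\bar\kappa_j\in[2,C]$, there is a constant $C'$ such that $e^a(\bar\kappa_ja-C)\ge ae^a-C'$ for all real $a$. Jensen's inequality gives $\frac1N\sum_ja_jw_j\ge\Phi\ln\Phi$, which completes the proof.
\end{proof}

To apply Lemma \ref{lem:key} to an arbitrary rest point, we need a qualitative statement first.

\begin{lem}\label{lem:qual}
Along any sequence with $N\to\infty$ and $\max_j|NG_j(\by)|\to0$, we have $\cK(\by)\to0$.
\end{lem}
\begin{proof}
By \eqref{eq:G}, uniformly in $j$,
\begin{equation}\label{eq:rest}
(1-\theta_j)m_j=\theta_{j-1}m_{j-1}+\sigma_j+o(1).
\end{equation}

\emph{Step 1: there are no clusters in the interior.} Fix a compact subinterval of $(0,1)$. We claim that intervals of $P$-mass $1/N$ inside it contain $o(N)$ atoms, uniformly. Suppose instead that, along a subsequence, such an interval $A$ contains at least $\alpha N$ atoms. Constants in this step may depend on $\alpha$ and on the compact subinterval.

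The values $m_j$ of the gaps inside $A$ sum to at most $1$. Hence some atom $i$ in the middle third of the atoms of $A$ satisfies $m_{i-1}+m_i=O(1/N)$. By \eqref{eq:rest}, $\sigma_i=o(1)$. After reflection, we may assume that $t_i\le\frac12$.

Let $\mathcal J$ be the set of atoms $j>i$ with $s_j\le s_i+3/N$. The map $j\mapsto Y_{I(j)}$ is almost surely nondecreasing. Indeed, each atom selects an adjacent sample, and between two consecutive samples the preference for the right one increases with the position of the atom. Using \eqref{eq:sigma1} and $\mf''\ge2\nu_\by-1/\epsilon$, we obtain
\begin{equation}\label{eq:mono}
\sigma_j\le-2\,\bE\,\nu_\by\big((Y_{I(i)},Y_{I(j)})\big)+o(1),\qquad j\in\mathcal J.
\end{equation}

For $j\in\mathcal J$, we have $m_{j-1}\le3$ and $1-\theta_j\ge c$. Thus \eqref{eq:rest} gives $m_j\le C$; in particular, $j<N$. By \eqref{eq:theta}, both $\theta_{j-1}$ and $\theta_j$ equal $t_i+o(1)$. Since $t_i\le\frac12$, \eqref{eq:rest} and \eqref{eq:mono} imply that $m_j\le m_{j-1}+\delta$ for all $j\in\mathcal J$, with some $0\le\delta=o(1)$. Hence
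\[
m_j^2-m_{j-1}^2\le\delta(m_j+m_{j-1}).
\]
The gaps involved have bounded total, so summation gives $m_j=o(1)$ uniformly on $\mathcal J$. There is consequently an atom $j\in\mathcal J$ with $s_j\ge s_i+2/N$, and \eqref{eq:rest} gives $\sigma_j=o(1)$.

On the other hand, $Y_{I(i)}<y_i$ with probability $(1+\sigma_i)/2=\frac12+o(1)$. With probability at least $1-e^{-1}$, some sample satisfies $F(Y_l)\in(s_i+1/N,s_i+2/N)$, and then $Y_{I(j)}$ lies to the right of $A$. For large $N$, both events occur with probability at least $1/10$. When they do, the interval $(Y_{I(i)},Y_{I(j)})$ contains at least $\alpha N/4$ atoms. Now \eqref{eq:mono} gives $\sigma_j\le-\alpha/20+o(1)$, a contradiction.

\emph{Step 2: a maximum principle.} Suppose that $\max_ja_j\ge2\alpha N$ along a subsequence, where $0<\alpha\le\frac12$. Set $\beta:=\alpha/2$, and let $j$ maximize $a_j-\beta Ns_j$. Then $a_j\ge\alpha N$, so $s_j\ge\alpha$ and $j<N$. Comparison with the neighboring indices gives
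\[
m_j\le\frac1{1-\beta}\le m_{j-1}.
\]
If $j=1$, the second inequality holds because $m_0\ge\alpha N$.

If $m_{j-1}\le\sqrt N$, then $\theta_{j-1}=t_j+o(1)$ by \eqref{eq:theta}. Otherwise, $\theta_{j-1}m_{j-1}\ge c\alpha\sqrt N$. In both cases, \eqref{eq:rest} yields
\begin{equation}\label{eq:max}
\frac{2t_j-1}{1-\beta}+\sigma_j\le o(1).
\end{equation}
Since $\sigma_j\ge-1$, this forces $1-t_j\ge\beta/2-o(1)$. By \eqref{eq:t}, $1-s_j\ge c\beta$. Thus $y_j$ stays in a compact subinterval of $(0,1)$. Splitting the sum that defines $\Lambda_j$ into intervals of $P$-mass $1/N$, we deduce from Step 1 that $\Lambda_j=o(N)$.

Inserting \eqref{eq:sigma2} into \eqref{eq:max} now gives
\[
o(1)\ge\frac\beta{1-\beta}(2t_j-1)+2\alpha\ge\alpha,
\]
a contradiction. Hence $\max_ja_j\le o(N)$. Reflection replaces the numbers $a_j$ by $-a_j-1$, in reverse order. Since $N\cK(\by)=\max_j\max(a_j+1,-a_j)$, the lemma follows.
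\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rest}]
The monotone coupling and Jensen's inequality give, for every configuration,
\begin{equation}\label{eq:W}
\cW(P,\nu_\by)\le\frac C{N^2}\sum_j(1+|a_j|)\le\frac CN\Big(1+\ln\frac1N\sum_je^{|a_j|}\Big).
\end{equation}
Let $\delta:=\max_j|NG_j|$. By Lemma \ref{lem:qual}, there are constants $\delta_0>0$ and $N_0$ such that $\cK(\by)\le2\eta$ whenever $\delta\le\delta_0$ and $N\ge N_0$. In all other cases, the theorem follows from $\cW\le1$.

In the remaining case, $\varrho\le2\cK+1/k\le5\eta$ for large $N$. Lemma \ref{lem:key} gives $2N\delta\,\Phi\ge\Phi\ln\Phi-C$, so $\ln\Phi\le2N\delta+C$. Together with its mirror image, this shows that
\[
\ln\frac1N\sum_je^{|a_j|}\le2N\delta+C.
\]
We conclude by \eqref{eq:W}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sgd}}\label{subsec:pfsgd}
We use a Lyapunov function whose partial derivatives are the weights $w_j$. Extend $F$ by constants outside $[0,1]$, and define
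\[
\Gamma(y):=\int_0^ye^{NF(z)}\dd z,\qquad\cE(\by):=\sum_{j=1}^Ne^{-j}\Gamma(y_j).
\]
Since $p$ is bounded above and below, $e^{-j}\Gamma(y_j)$ is comparable to $(w_j-e^{-j})/N$. Hence $1+\cE$ is comparable to $1+\Phi$. Let $\tilde\cE$ be the mirror image of $\cE$, and let $Z:=2+\cE+\tilde\cE$. Then $Z$ is comparable to $\frac1N\sum_je^{|a_j|}$. Using also \eqref{eq:W}, we obtain
\begin{equation}\label{eq:Z}
N\cK-\ln N-C\le\ln Z\le N\cK+C,\qquad\cW(P,\nu_\by)\le\frac CN(1+\ln Z).
\end{equation}

\begin{lem}\label{lem:drift}
Let $h\le c_0N^{-2}$, where $c_0$ is a small constant. Suppose that $\varrho(\by)\le5\eta$, and let $Z^+$ be the value of $Z$ after one step, with or without jitter. Then
\[
\bE Z^+\le Z-h(cZ\ln Z-C)\qquad\text{and}\qquad\bE\ln Z^+\le(1-ch)\ln Z+Ch.
\]
\end{lem}
\begin{proof}
Let $\md_j$ be the displacement of atom $j$ before reflection. Then $\bE\md_j=-hNG_j$ and $|\md_j|\le2hN\le1/N$. Only samples in the two adjacent gaps can select atom $j$, and their number is binomial with mean $k(m_{j-1}+m_j)/N$. Since $k\ge N$,
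\[
\bE\md_j^2\le Ch^2(1+m_{j-1}^2+m_j^2).
\]
Taylor's formula gives
\[
e^{-j}\Gamma(y_j+\md_j)\le e^{-j}\Gamma(y_j)+w_j\md_j+CNw_j\md_j^2.
\]

Sorting does not increase $\cE$, because $\Gamma$ is increasing and $e^{-j}$ is decreasing. Reflection at $1$ does not increase it either. Reflection at $0$ can affect atom $j$ only if $y_j\le1/N$, in which case $m_{j-1}\le C$. It then adds at most $Ce^{-j}(\md_j)_-$ to $\cE$, and $\bE(\md_j)_-\le Ch(1+m_{j-1})\le Ch$. The total expected cost of reflection is therefore at most $Ch$.

We have $w_jm_j^2\le Cw_{j+1}$ for $j<N$, and $w_Nm_N^2\le1$. Combining these estimates, we obtain
\[
\bE\cE^+\le\cE-hN\sum_jw_jG_j+CNh^2\sum_jw_j(1+m_{j-1}^2)+Ch.
\]
As $Nh^2\le c_0h/N$, Lemma \ref{lem:key} absorbs the terms in $m_{j-1}^2$ when $c_0$ is small. Thus
\[
\bE\cE^+\le\cE-h\Big(\frac12\Phi\ln\Phi-\Phi-C\Big)\le\cE-h\big(c(1+\cE)\ln(1+\cE)-C\big).
\]
Adding the mirror image proves the first inequality. The second follows from Jensen's inequality, $\ln(1+x)\le x$ and $Z\ge1$.
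\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Write $Z_n:=Z(\by^n)$. By \eqref{eq:Z}, we always have $0\le\ln Z_n\le CN$.

\emph{Case (i).} Let $T$ be the first $n$ with $\cK(\by^n)>2\eta$. Before time $T$, we have $\varrho\le2\cK+1/k\le5\eta$, so Lemma \ref{lem:drift} applies. Iterating its second inequality gives
\[
\bE\big[\mathbf 1_{T>n}\ln Z_n\big]\le CNe^{-chn}+C.
\]
Its first inequality gives $\bE Z_{n\wedge T}\le Z_0+Chn\le Ce^{\eta N}$. By \eqref{eq:Z}, $Z_T\ge ce^{2\eta N}/N$ on $\{T<\infty\}$. Hence $\bP(T\le n)\le CNe^{-\eta N}\le C/N$. The result follows from \eqref{eq:Z} and $\cW\le1$.

\emph{Case (ii).} Let $n\ge1$, and condition on $\by^{n-1}$ and on the batch used in the next step. Before sorting, the new atoms are independent and have densities at most $1/h$. If $\varrho(\by^n)>5\eta$, then some atom has at least $5\eta N-1$ others within distance $1/(k\min p)$.

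Given the position of one atom, each other atom is that close with probability at most $2/(kh\min p)$. This is at most $\eta$ when $kh$ is large enough. Hoeffding's inequality and a union bound give
\[
\bP\big(\varrho(\by^n)>5\eta\big)\le Ne^{-cN}.
\]
In any step, each sorted atom moves by at most $2hN$. The absolute partial derivatives of $Z$ sum to at most $CNZ$, so $|\ln Z_{n+1}-\ln Z_n|\le CN^2h$. We use this bound when $\varrho(\by^n)>5\eta$, and Lemma \ref{lem:drift} otherwise. For $n\ge1$, this gives
\[
\bE\ln Z_{n+1}\le(1-ch)\,\bE\ln Z_n+Ch+ChN^3e^{-cN}.
\]
It follows that $\bE\ln Z_n\le CNe^{-chn}+C$ for all $n$. We conclude by \eqref{eq:Z}.
\end{proof}

\section{Weakness and potential improvement}\label{sec:weak}
\textbf{Higher dimensions.} The cancellation holds in every dimension, but we prove convergence of the descent only for $d=1$. We do not know whether conditions (i) and (ii) can be removed from Theorem \ref{thm:ident}(b). A convergence theory for $d\ge2$ would also have to handle atoms concentrated on a hyperplane of symmetry, which Theorem \ref{thm:limit} does not cover.

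\textbf{Global convergence with small batches.} For $k=N$, Theorem \ref{thm:rest} excludes inaccurate rest points everywhere, but Theorem \ref{thm:sgd} gives convergence only from a neighborhood of $P$. The obstacle is the possible formation of large clusters along the trajectory. We have not optimized the step size or the dependence of the constants on $\epsilon$.

\textbf{The full training procedure.} We study free atoms at one query point, with fresh batches and a fixed regularization. The implementation in \cite{BCJ} couples query points through a network, reuses a finite data set, rescales the cost by a data-dependent factor, and runs only five or ten Sinkhorn iterations. Our results isolate the effect of the rounding step, and do not give a guarantee for that whole procedure.

\end{document}
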